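\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\Fs}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lem}{Lemma}

\title{Recovering orderings from variance diameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse to the principle that ordering controls variance diameters. Classifiers that threshold a common score satisfy $\E|f-g|=|\E(f-g)|$, and Vacek showed that this identity survives, with a small slack, inside a ball of his order metric. Suppose only that among any $w+1$ members of a hypothesis space, some two satisfy it with slack $2\delta$. We show that the space is covered by $w$ order balls, and that the best possible radius has order $\min\{\delta(w+\log(1/\delta)),\sqrt\delta\}$, uniformly in $w$ and $\delta$. When $w=o(\log(1/\delta))$ we also find the constant: the radius is $(\frac12+o(1))\,\delta\log_2(1/\delta)$. This is a sharp stability version of Dilworth's theorem for events in a probability space. The constant comes from an entropy inequality for the distance to monotone sequences.
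\end{abstract}

\section{Introduction}

Fast rates in classification rest on inequalities that bound the disagreement between two hypotheses by the difference of their risks \cite{BBL}. Vacek \cite{Vacek} obtained such an inequality from privileged information \cite{VV}. A teacher supplies an ordering of the examples, and the learner keeps only the hypotheses that nearly respect it. These form a ball in an order metric. Within a label class, any two of them disagree little more often than their risks differ.

That argument uses the ordering only to certify the inequality. So we ask: \emph{Does the inequality always come from an ordering?} More generally, a space may satisfy the inequality for some pairs and violate it for others. Can we tell from the pairs alone how many orderings are needed to cover it?

Hypotheses that violate the inequality badly cannot share a small ball, so a set of $w$ pairwise violators forces $w$ balls. We show that this is the only obstruction, provided that the radius is allowed to grow, and we determine how much it must grow. A single ordering costs a logarithmic factor. Several orderings cost an additional term linear in their number, which is added to the logarithm and does not multiply it. However many orderings are involved, the radius never has to exceed a constant times the square root of the slack. None of this requires an assumption on the distribution or on the VC-dimension.

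\section{What is crossing?}

Let $X$ have distribution $P$. A classifier is a measurable $\{0,1\}$-valued function of $X$. For $[0,1]$-valued $f$ and $g$, put $\rho(f,g)=\E(f-g)_+$. This satisfies the triangle inequality, and $\rho(g,f)-\rho(f,g)=\E g-\E f$.

\begin{df}
The \textbf{crossing} of $f$ and $g$ is $\chi(f,g)=\min\{\rho(f,g),\rho(g,f)\}$.
\end{df}

Thus $\chi(f,g)=\rho(f,g)$ whenever $\E f\le\E g$, and
\begin{equation}\label{eq:var}
\E|f-g|=|\E(f-g)|+2\chi(f,g).
\end{equation}
If $P$ is the distribution of the features given the label, the zero-one loss of $f$ is either $f$ or $1-f$. The within-class variance inequality of \cite{Vacek}, with additive slack $d$, therefore says exactly that $\chi(f,g)\le d/2$. Our results apply to each label class separately.

\begin{df}
The \textbf{$\delta$-width} of a set $\Fs$ of classifiers is the largest size of a subset in which every two members have crossing greater than $\delta$.
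\end{df}

A space has $\delta$-width one when all its pairs satisfy the variance inequality with slack $2\delta$. For another example, under the uniform distribution on $[0,1]$, the half-lines of both orientations have $\delta$-width two for small $\delta$.

\subsection{Order balls}

\begin{df}
An \textbf{ordering} is a real random variable $Z$ distributed jointly with $X$. The \textbf{order ball} with center $Z$ and radius $r$ consists of the classifiers $f$ such that
\[
D(Z,f):=\inf_{s\in\mathbb R}\Pr\big[f(X)\ne\one\{Z>s\}\big]\le r .
\]
\end{df}

For a real-valued hypothesis $h$, the order distance of \cite{Vacek} is $D(Z,h)=\sup_t D(Z,\one\{h>t\})$. So $D(Z,h)\le r$ exactly when all thresholds of $h$ lie in our ball.\footnote{This distance is not symmetric, and we always write the center first. The loss $L^{iso}(h)$ of \cite{Vacek} is $D(h,Z)$. If $h$ has a continuous distribution, matching level sets of equal mass gives $D(h,Z)\le2D(Z,h)$, and likewise with the roles exchanged. When there are several balls, different thresholds of one $h$ may lie in different balls.} The known direction is the following.

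\begin{lem}[essentially \cite{Vacek}]\label{lem:easy}
Two classifiers in an order ball of radius $r$ have crossing at most $2r$.
\end{lem}
\begin{proof}
Any two thresholds $f',g'$ of $Z$ are nested. If $f'\le g'$, then $\rho(f,g)\le\E|f-f'|+\E|g-g'|$. Otherwise the same bound holds for $\rho(g,f)$.
\end{proof}

To go back we must construct $Z$. For a probability vector $\mu$ and $u\in[0,1]^k$, let
\[
\dist_\mu(u)=\min_{0\le q_1\le\dots\le q_k\le1}\ \sum_i\mu_i|u_i-q_i| .
\]

\begin{lem}\label{lem:minimax}
If classifiers $f_1,\dots,f_k$ satisfy $\E\dist_\mu(f_1,\dots,f_k)\le r$ for every $\mu$, then they lie in one order ball of radius $r$.
\end{lem}
\begin{proof}
Consider the maps that assign a nondecreasing $q\in[0,1]^k$ to each value of $(f_1,\dots,f_k)$. They form a compact convex set in finite dimension. Since the $f_i$ are Boolean, $\sum_i\mu_i\E|f_i-q_i|$ is affine in $q$ as well as in $\mu$. The minimax theorem gives one map with $\E|f_i-q_i|\le r$ for all $i$.

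Let $U$ be uniform on $[0,1]$ and independent of $X$, and let $Z=\#\{i:q_i\ge U\}$. The event $\{Z>k-i\}$ equals $\{q_i\ge U\}$. Its indicator differs from $f_i$ with probability $\E|f_i-q_i|$.
\end{proof}

The next inequality bounds $\dist_\mu$ by pairwise violations, with weights that do not depend on the sequence. Its proof is in the appendix.

\begin{lem}\label{lem:entropy}
For every probability vector $\mu$ there are weights $c_{ij}\ge0$ such that
\[
\sum_{i<j}c_{ij}=\frac12\sum_i\mu_i\log_2\frac1{\mu_i}
\qquad\text{and}\qquad
\dist_\mu(u)\le\sum_{i<j}c_{ij}(u_i-u_j)_+\quad\text{for all }u\in[0,1]^k .
\]
\end{lem}

Together, the last two lemmas handle finite spaces of width one.

\begin{thm}\label{thm:one}
Any $k$ classifiers with pairwise crossing at most $\delta$ lie in an order ball of radius $\frac12\delta\log_2k$. For every power of two $k\le1/(6\delta)$, there are $k$ such classifiers that lie in no order ball of radius less than $\frac12\delta\log_2k-\delta$.
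\end{thm}

For the first statement, number the classifiers by increasing mean, so that $\rho(f_i,f_j)\le\delta$ for $i<j$. Take expectations in Lemma \ref{lem:entropy}, bound the entropy by $\log_2k$, and apply Lemma \ref{lem:minimax}. The second statement is proved in Section \ref{sec:swaps}.

\section{From one ball to many}

At larger width, Dilworth's theorem will divide the space into paths along which consecutive classifiers are nearly nested. Distant members of a path can have crossing of order $w\delta$, so a direct use of Theorem \ref{thm:one} multiplies the logarithm by $w$. The following lemma avoids this. Its proof, also in the appendix, shows that a large cost at one scale must be accompanied by an increase in width, and these increases telescope.

\begin{lem}\label{lem:path}
Let $f_1,\dots,f_n$ be classifiers with $\rho(f_i,f_{i+1})\le\delta$ for all $i<n$. Suppose that any $w+1$ indices include some $i<j$ with $\rho(f_i,f_j)\le\delta$. Then the $f_i$ lie in one order ball of radius
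\[
\tfrac12\delta\log_2n+C\delta\big(w+\sqrt{w\log_2n}\,\big),
\]
where $C$ is a universal constant.
\end{lem}

\begin{df}
The \textbf{covering radius} $R(w,\delta)$ is the infimum of the $r$ such that, for every $P$, every set of classifiers of $\delta$-width at most $w$ is covered by $w$ order balls of radius $r$.
\end{df}

\begin{thm}\label{thm:main}
Let $w\ge1$, $0<\delta\le1/8$ and $L=\log_2(1/\delta)$. Up to universal constant factors,
\[
R(w,\delta)\asymp\min\big\{\delta(w+L),\ \sqrt\delta\,\big\}.
\]
More precisely, with a universal constant $C$,
\begin{align}
\tfrac12\delta L-3\delta\ &\le\ R(w,\delta)\ \le\ \tfrac12\delta L+C\delta\big(w+\sqrt{wL}\,\big),\label{eq:log}\\
\tfrac12\delta\min\big\{w,\lfloor(8\delta)^{-1/2}\rfloor\big\}\ &\le\ R(w,\delta)\ \le\ 2\sqrt\delta+2\delta.\label{eq:root}
\end{align}
Moreover, $R(1,\delta)\le\frac12\delta L+4\delta$.
\end{thm}

There are three regimes. While $w=o(L)$, the radius is asymptotic to $\frac12\delta L$, so several orderings cost no more than one. For $w$ between $L$ and $\delta^{-1/2}$ it has order $w\delta$. Beyond that it has order $\sqrt\delta$.

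The case $w=1$ measures what is lost by certifying variance diameters through an ordering. If a space satisfies the variance inequality with slack $d$, then it lies in a ball of radius $\frac14d\log_2(1/d)+O(d)$. From that ball, Lemma \ref{lem:easy} certifies slack $d\log_2(1/d)+O(d)$. In the worst case no choice of center does better.

The order of magnitude follows from \eqref{eq:log} and \eqref{eq:root}. For the upper bound use $\sqrt{wL}\le w+L$. For the lower bound, \eqref{eq:root} gives $R\gtrsim\min\{w\delta,\sqrt\delta\}$ and also $R\ge\delta/2$, which with \eqref{eq:log} gives $7R\ge\frac12\delta L$.

We prove the upper bounds here and the lower bounds in Section \ref{sec:hard}. We use Dilworth's theorem \cite{Dilworth}: a partially ordered set, finite or infinite, with no antichain of size $w+1$ is a union of $w$ chains.

\begin{proof}[Proof of the upper bounds]
Let $\Fs$ have $\delta$-width at most $w$. Order it linearly by mean, breaking ties arbitrarily. Draw an arc $f\to g$ if $f$ precedes $g$ and $\rho(f,g)\le\delta$. A set with no arcs has at most $w$ members. Reachability is thus a partial order with no antichain of size $w+1$, and $\Fs$ is a union of $w$ of its chains.

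A shortest directed path has no arcs between nonconsecutive vertices. Its alternate vertices span no arcs, so it has at most $2w$ vertices. Any two members of a chain therefore have crossing at most $(2w-1)\delta$.

Fix a chain. For each interval $[i\delta,(i+1)\delta)$ containing the mean of a member, choose one such member as a representative. There are at most $2/\delta$ representatives. By \eqref{eq:var}, every member is within $L_1$ distance $(4w-1)\delta$ of one. Join consecutive representatives by shortest paths. The resulting path has $n\le4w/\delta$ vertices and satisfies the hypotheses of Lemma \ref{lem:path}. Since $\log_2n\le L+2w$, enlarging its ball by $(4w-1)\delta$ proves the upper bound in \eqref{eq:log}. If $w=1$, apply Theorem \ref{thm:one} to the representatives instead, which gives radius $\frac12\delta(L+1)+3\delta$.

For \eqref{eq:root}, put $\epsilon=\sqrt\delta$. Take a maximal subset of $\Fs$ whose pairwise $L_1$ distances exceed $\epsilon+2\delta$. On this subset define
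\[
f\preceq g\quad\Longleftrightarrow\quad\rho(f,g)\le\epsilon\,(\E g-\E f).
\]
The relation is transitive by the triangle inequality. If $f\preceq g$ are distinct, \eqref{eq:var} gives $\epsilon+2\delta<(1+2\epsilon)(\E g-\E f)$, so $\E g-\E f>\epsilon$. Hence $\preceq$ is a partial order whose chains are finite.

Suppose $f$ and $g$ are incomparable and $\E f\le\E g$. Then $\chi(f,g)>\epsilon(\E g-\E f)$. If also $\chi(f,g)\le\delta$, their distance is less than $\epsilon+2\delta$, which is impossible. So antichains have at most $w$ members, and there is a cover by $w$ chains.

For a chain $f_1\prec\dots\prec f_k$, the classifiers $g_i=\max_{j\le i}f_j$ are thresholds of $Z=\sum_ig_i$, and
\[
\E|g_i-f_i|\le\sum_{j<i}\rho(f_j,f_{j+1})\le\epsilon .
\]
Enlarging these $w$ balls by $\epsilon+2\delta$ covers $\Fs$.
\end{proof}

\section{Hard hypothesis spaces}\label{sec:hard}

An example of small width can be padded to any larger width.

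\begin{lem}\label{lem:pad}
Suppose $\Fs$ has $\delta$-width at most $K$, cannot be covered by $K$ order balls of radius $r$, and satisfies $4r<\E f<1-4r$ for all $f\in\Fs$. Then $R(w,\delta)\ge r$ for all $w\ge K$.
\end{lem}
\begin{proof}
Append $w-K$ independent fair bits to $X$ and add them to $\Fs$ as classifiers. The width is now at most $w$. A new bit has crossing $\frac12\min\{\E f,1-\E f\}>2r$ with every other member $f$. By Lemma \ref{lem:easy} it needs a ball to itself, and the remaining $K$ balls cannot cover $\Fs$.
\end{proof}

\subsection{Swaps at every scale}\label{sec:swaps}

Let $k=2^J\le1/(6\delta)$. We take $X\in\{0,1\}^k$ and $f_i(X)=X_i$, with the following masses.
\begin{enumerate}
\item Each \emph{step} $0^c1^{k-c}$, for $1\le c<k$, has mass $2\delta$.
\item Each \emph{swap} $0^{c-\ell}1^\ell0^\ell1^{k-c-\ell}$, for $\ell\in\{1,2,4,\dots,k/2\}$ and $\ell\le c\le k-\ell$, has mass $\delta/(2\ell)$.
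\item The two constant strings share the remaining mass equally.
\end{enumerate}
Steps and swaps have total mass at most $3k\delta\le\frac12$, so every mean is in $[\frac14,\frac34]$. The number of swaps is $\sum_\ell(k-2\ell+1)\ge k(J-2)$.

We first check the crossings. Only swaps have $X_i=1$ and $X_{i+t}=0$ with $t\ge1$, and at scale $\ell$ at most $(\ell-|t-\ell|)_+$ of them do. Let $\ell^*$ be the least power of two that is at least $t$. Only the scales $\ell\ge\ell^*$ and $\ell=\ell^*/2$ contribute, so
\[
\rho(f_i,f_{i+t})\le\frac\delta2\left[\frac{2t}{\ell^*}+\Big(2-\frac{2t}{\ell^*}\Big)\right]=\delta .
\]

Now take any ordering $Z$ and any thresholds $g_i=\one\{Z>s_i\}$. Define $b_i$ by
\[
2\delta b_i=\Pr[X\text{ is a step and }g_i\ne f_i].
\]
Call a pair $i<j$ \emph{reversed} if $s_i<s_j$. Then $g_i\ge g_j$, so one of the two errs on each of the $j-i$ steps with $X_i=0$ and $X_j=1$. Hence $j-i\le b_i+b_j$. Charge the pair to an endpoint with the larger $b$. The index $i$ is charged only by indices within $2b_i$ of it, so there are at most $4\sum_ib_i$ reversed pairs.

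On the swap $(c,\ell)$, consider the $\ell$ disjoint pairs $(i,i+\ell)$ with $c-\ell<i\le c$. Each has $X_i=1$ and $X_{i+\ell}=0$, so each forces an error unless it is reversed. A given pair is used in this way by swaps of total mass at most $\delta/2$. Adding the errors on steps and on swaps gives
\[
\sum_i\Pr[g_i\ne f_i]\ \ge\ 2\delta\sum_ib_i+\frac\delta2\Big(k(J-2)-4\sum_ib_i\Big)=\frac\delta2\,k(J-2).
\]
Therefore $\max_iD(Z,f_i)\ge\frac12\delta(J-2)$, which completes Theorem \ref{thm:one}.

For the largest admissible $k$ we have $J>L-4$. Also $\frac12\delta(J-2)\le(J-2)/(12k)<\frac1{16}$, so Lemma \ref{lem:pad} applies with $K=1$ to every smaller radius. This proves the lower bound in \eqref{eq:log}.

\subsection{A forced path}

The second space contains a path that drifts by $\delta$ at each step, and further classifiers that force the whole path into one ball. Let $K=\min\{w,\lfloor(8\delta)^{-1/2}\rfloor\}$, so that $K\delta\le1/(8K)$. Define a partial order $\Pi$ on the symbols $v_0,\dots,v_K$ and $a_i,b_i$ for $1\le i<K$. Its strict relations are
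\[
v_i<v_j,\quad a_i<v_j,\quad v_i<b_j\quad\text{for }i<j,\qquad\qquad a_i<b_j\quad\text{for }i\le j .
\]
This list is transitively closed.

The sample space consists of the $3K-1$ elements of $\Pi$, each of mass $1/(4K)$, points $z_1,\dots,z_K$, each of mass $\delta$, and one point carrying the remaining mass, which is at least $\frac14$. Each $x\in\Pi$ defines a classifier, which we also call $x$. On $\Pi$ it is the indicator of $\{y:y\le x\}$. On the points $z_t$ we set
\[
a_i(z_t)=0,\qquad b_i(z_t)=1,\qquad v_j(z_t)=\one\{t>j\}.
\]
All classifiers vanish at the last point, so their means lie in $[1/(4K),3/4]$. Their crossings have the following properties.
\begin{enumerate}
\item Comparable elements have crossing zero, unless both are among the $v_j$.
\item $\chi(v_j,v_{j+1})\le\delta$ for each $j$, while $\chi(v_0,v_K)=K\delta$.
\item Incomparable elements have crossing at least $1/(4K)\ge K\delta$.
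\end{enumerate}

The $\delta$-width is at most $K$. To see this, let $S$ have all pairwise crossings greater than $\delta$. It contains at most one of $a_i,b_i$ for each $i$, and we assign that member the index $i$. If $v_j,v_k\in S$ with $j<k$, then $j+1<k$. Since $a_{j+1}<v_k$ and $v_j<b_{j+1}$, neither $a_{j+1}$ nor $b_{j+1}$ is in $S$, and we assign $v_j$ the index $j+1$. All but at most one member of $S$ now have distinct indices in $\{1,\dots,K-1\}$.

Suppose $K$ balls of radius $r<K\delta/2$ cover the space, and assign each classifier to a ball containing it. By Lemma \ref{lem:easy}, incomparable elements are assigned to different balls. For $0\le j<K$, the set
\[
\{b_i:i\le j\}\cup\{a_i:i>j\}
\]
is an antichain of size $K-1$, and its members are incomparable with both $v_j$ and $v_{j+1}$. So $v_j$ and $v_{j+1}$ are assigned to the one remaining ball. It follows that $v_0$ and $v_K$ share a ball, although their crossing exceeds $2r$. This contradiction and Lemma \ref{lem:pad} prove the lower bound in \eqref{eq:root}.

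\subsection{Conclusions}

Every space that satisfies the within-class variance inequality lies near an ordering, and the number of orderings needed for a general space is governed by its pairs. Theorem \ref{thm:main} gives the change of scale in this correspondence for every width.

The converse concerns the pairwise inequality with leading constant one that order balls provide. Fast rates can also follow from weaker conditions, which compare each hypothesis only with the best one \cite{BBL}, and we make no claim about those. Two questions remain. We do not know whether the term $\sqrt{wL}$ in \eqref{eq:log} is necessary. Also, the forced path depends on having no spare balls, and we do not know the best radius when $2w$ balls are allowed.

\section{Previous work}

The order metric, the within-class variance inequality and the substance of Lemma \ref{lem:easy} are due to Vacek \cite{Vacek}, who does not consider a converse. The nearest converse we know in learning theory is by Kalan and Kpotufe \cite{KK}. They show that in Neyman--Pearson classification at levels below $\frac12$, fast distribution-free rates require the feasible classifiers to be totally ordered by inclusion. That is a statement about exact nesting. Chernozhukov et al.\ \cite{CFG} repair crossing quantile curves by sorting, and compare the result with a monotone target that is known to exist. Here the existence of a nearby monotone target is what has to be proved.

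The strongest earlier tool we know for width one is the binary search test of Erg\"un et al.\ \cite{Ergun}. If one searches $(f_1(X),\dots,f_k(X))$ as though it were sorted, an error at $i$ implies a violation between $i$ and one of its ancestors in the search tree. This gives radius $\delta\log_2k$. Theorem \ref{thm:one} halves that bound and is optimal to within $\delta$ at the stated powers of two. Applied to our Dilworth chains, binary search gives $O(w\delta L)$, where Theorem \ref{thm:main} gives $O(\delta(w+L))$.

Swaps at dyadic scales are standard in lower bounds for monotonicity testing \cite{Ergun,Belovs}. Our version must also defeat a center that rearranges the classifiers. The quantity $\frac12k\log_2k$ appears as the asymptotic size of merging networks \cite{MPT}, and our count is similar in spirit. For $k=2$, Lemma \ref{lem:entropy} reduces to the Hellman--Raviv bound of $\min\{p,1-p\}$ by half the binary entropy \cite{HR}.

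For finite spaces and $\delta=0$, the covering statement is Dilworth's theorem \cite{Dilworth}. DeBiasio et al.\ \cite{DGHS} strengthen K\H{o}nig's theorem in a related way: they keep the exact number of parts and bound the diameter of each, with a quadratic bound that they do not claim is sharp. The relation $\preceq$ is of the kind used in almost stochastic dominance \cite{LL}. The forced path was suggested by Poljak's double subdivision of edges \cite{Poljak}. We are not aware of an earlier determination of $R(w,\delta)$ in any of its three regimes.

\section{Appendix}

We begin with the entropy inequality. The weights come from the kernel $1/(t-s)$, and a concavity argument reduces every Boolean sequence to single swaps.

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $\mu_i$, and set
\[
c_{ij}=\frac1{2\ln2}\int_{I_i}\int_{I_j}\frac{dt\,ds}{t-s}.
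\]
Write $\phi(x)=x\ln x$. For adjacent intervals of lengths $a$ and $b$, the double integral equals $\phi(a+b)-\phi(a)-\phi(b)$. Apply this to $I_1\cup\dots\cup I_{j-1}$ and $I_j$, and sum over $j$. The result is $-\sum_i\phi(\mu_i)$, which gives the stated total weight.

For a Boolean step function $W$ on a bounded interval, define
\[
F(W)=\iint_{s<t}\frac{W(s)(1-W(t))}{t-s}\,ds\,dt .
\]
The cost of a cut point is the length of the ones to its left plus the length of the zeros to its right. Let $e(W)$ be the least cost. We claim that
\begin{equation}\label{eq:kernel}
F(W)\ge(2\ln2)\,e(W).
\end{equation}

Leading zeros and trailing ones affect neither side. So write $W=1^{a_1}0^{b_1}\cdots1^{a_n}0^{b_n}$, where the exponents are the lengths of the runs and the interval starts at $0$. The cost rises along ones and falls along zeros, so
\[
e(W)=\min_{0\le j\le n}e_j,\qquad e_j=\sum_{i\le j}a_i+\sum_{i>j}b_i .
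\]
We induct on the number $n$ of descents, the case $n=0$ being trivial. If $n=1$, then $e=\min\{a_1,b_1\}$ and $F\ge\phi(2e)-2\phi(e)=(2\ln2)e$.

For $n\ge2$, slide the first run of zeros:
\[
W_x=1^x\,0^{b_1}\,1^{a_1+a_2-x}\,0^{b_2}\cdots1^{a_n}0^{b_n},\qquad0\le x\le a_1+a_2 .
\]
Let $S$ be the union of the other runs of zeros. The function $\psi(s)=\int_S(t-s)^{-1}dt$ is convex and integrable on $[0,a_1+b_1+a_2)$, and
\[
F(W_x)=\text{const}+\phi(x+b_1)-\phi(x)-\int_0^{b_1}\psi(x+y)\,dy .
\]
Hence $F(W_x)$ is continuous and concave in $x$.

Among the $e_j$, only $e_1$ depends on $x$, and it is affine with slope one. Let $x^*$ be the point where $e_1=\min_{j\ne1}e_j$. Then $F(W_x)-(2\ln2)e(W_x)$ is concave on each side of $x^*$. It suffices to check \eqref{eq:kernel} at the two endpoints, and at $x^*$ if it lies between them.

At an endpoint, $W_x$ has $n-1$ descents and induction applies. At $x^*$, the cut after the first run of zeros is optimal. It splits $W_{x^*}$ into $W'$ and $W''$, each with fewer than $n$ descents. This cut is also optimal for each piece, since moving it inside a piece changes the cost for that piece and for the whole by the same amount. Thus $e(W_{x^*})=e(W')+e(W'')$. Since $F(W_{x^*})\ge F(W')+F(W'')$, induction proves \eqref{eq:kernel}.

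For Boolean $u$, apply \eqref{eq:kernel} to the function equal to $u_i$ on $I_i$. An optimal cut lies at an endpoint of some $I_i$, so this is the desired inequality. For general $u$, write $u_i=\int_0^1\one\{u_i>y\}\,dy$. The function $\dist_\mu$ is convex, and $(u_i-u_j)_+=\int_0^1\one\{u_i>y\ge u_j\}\,dy$. Integrating the Boolean inequality over $y$ completes the proof.
\end{proof}

It remains to put a path into one ball. We represent each stretch of the path by an average over a largest independent set. Two such averages are nearly in order unless joining their stretches increases the independence number.

\begin{proof}[Proof of Lemma \ref{lem:path}]
We may assume $n\ge2$. By Lemma \ref{lem:minimax}, it suffices to bound $\E\dist_\mu(f_1,\dots,f_n)$ for a fixed $\mu$. Put
\[
\lambda=\log_2n,\qquad m=\Big\lceil\sqrt{\lambda/w}\Big\rceil,\qquad M=2^m,\qquad J=\Big\lceil\frac{\lambda+\sqrt\lambda}m\Big\rceil,\qquad N=M^J .
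\]
Then $n/N\le2^{-\sqrt\lambda}\le\frac12$. Form $u_1,\dots,u_N$ by listing the $f_i$ in order, with at least $\lfloor\mu_i(N-n)\rfloor+1$ copies of $f_i$. Set $u_t=0$ for $t\le0$ and $u_t=1$ for $t>N$.

Write $\dist$ for the unweighted $\ell_1$ distance to nondecreasing $[0,1]$-valued sequences. In a best fit to $u$, keep for each $i$ the copy of $f_i$ with the least error. This shows that
\begin{equation}\label{eq:copies}
\dist_\mu(f_1,\dots,f_n)\le\dist(u)/(N-n).
\end{equation}

\emph{Comparing intervals.} Join integers $s<t$ by an edge if $\rho(u_s,u_t)\le\delta$. Consecutive integers are joined. For a finite interval $I$ of integers, let $\alpha(I)$ be its independence number. Copies of one $f_i$ are joined to each other, and indices outside $[1,N]$ are joined to everything, so $1\le\alpha(I)\le w$. A shortest increasing path between two points of $I$ has no chords, and hence has at most $2\alpha(I)$ vertices. Therefore
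\begin{equation}\label{eq:short}
\rho(u_s,u_t)\le2\alpha(I)\delta\qquad\text{for }s<t\text{ in }I .
\end{equation}

Choose a largest independent set in each $I$, and let $p_I$ be the average of the $u_t$ over that set. Suppose $I$ lies entirely to the left of $I'$, and both lie in an interval $V$. We claim that
\begin{equation}\label{eq:pivot}
\rho(p_I,p_{I'})\le\delta+2\delta\big(2\alpha(V)-\alpha(I)-\alpha(I')\big).
\end{equation}
Write $a,b,c$ for $\alpha(I),\alpha(I'),\alpha(V)$. The two chosen sets span a bipartite graph. By K\H{o}nig's theorem, its matching number and independence number sum to $a+b$, so it has a matching of size at least $a+b-c$. Put mass $1/c$ on each matched pair. Since $c\ge a,b$, this extends to a coupling of the uniform distributions on the two sets, with remaining mass at most $(2c-a-b)/c$. By convexity, $\rho(p_I,p_{I'})$ is at most the average of $\rho(u_s,u_t)$ under the coupling. Matched pairs cost at most $\delta$, and the others at most $2c\delta$ by \eqref{eq:short}. This proves \eqref{eq:pivot}.

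Now let
\[
A(\ell)=\sum_{I:\,|I|=\ell}\big(\alpha(I)-1\big).
\]
This is nondecreasing in $\ell$, and $A(\ell)\le w(N+\ell)$. Suppose $I$ lies entirely to the left of $I'$, both have length at least $\ell$, and both lie in an interval of length $2M\ell$. The quantity $\rho(p_{I+s},p_{I'+s})$ vanishes unless $\max I+s\ge1$ and $\min I'+s\le N$, which leaves at most $N$ values of $s$. Sum \eqref{eq:pivot} over these values, and extend the sum of its nonnegative second term to all $s$. We get
\begin{equation}\label{eq:translates}
\sum_{s\in\mathbb Z}\rho(p_{I+s},p_{I'+s})\ \le\ \Gamma_\ell:=\delta N+4\delta\big(A(2M\ell)-A(\ell)\big).
\end{equation}

\emph{Changing scale.} There are $\ell$ tilings $\mathcal T$ of $\mathbb Z$ by intervals of length $\ell$. Define
\[
T(\ell)=\sum_{\mathcal T}\E\dist\big((p_I)_{I\in\mathcal T}\big),
\]
so that $T(1)=\E\dist(u)$. We will show that
\begin{equation}\label{eq:scale}
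T(\ell)\le T(M\ell)+(m/2+4)\,\Gamma_\ell .
\end{equation}

Fix a value of $X$ and a tiling by blocks $B_i$ of length $M\ell$. Divide each block into $M$ children of length $\ell$. Write $\bar p_i=p_{B_i}$, and let $(\bar q_i)$ be a best nondecreasing fit to $(\bar p_i)$. Let $a_i$ be the value $p_I$ for the last child $I$ of $B_i$, and let $y_i$ be the projection of $a_i$ onto $[\bar q_i,\bar q_{i+1}]$. The $y_i$ are nondecreasing, and
\[
\min\{a_i,\bar q_{i+1}\}\le y_i\le\max\{a_i,\bar q_i\}.
\]

Within $B_i$, take a best nondecreasing fit $(q_I)$ to the values $p_I$ of the children. Project it onto $[y_{i-1},y_i]$ to obtain $(\tilde q_I)$. Taken over all blocks, $\tilde q$ is nondecreasing. Projection is a contraction, so each child $I$ of $B_i$ satisfies
\begin{align*}
|p_I-\tilde q_I|\le{}&|p_I-q_I|+(p_I-y_i)_++(y_{i-1}-p_I)_+\\
\le{}&|p_I-q_I|+(p_I-a_i)_++(p_I-\bar p_{i+1})_++(a_{i-1}-p_I)_++(\bar p_{i-1}-p_I)_+\\
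&+(\bar p_{i+1}-\bar q_{i+1})_++(\bar q_{i-1}-\bar p_{i-1})_+ .
\end{align*}
Summed over all children and all blocks, the last two terms give exactly $M\dist(\bar p)$.

Bound $\sum_{I\subset B_i}|p_I-q_I|$ by Lemma \ref{lem:entropy} with uniform weights. The first five terms, summed over the children of $B_i$, are then bounded by a nonnegative combination of quantities $(p_I-p_{I'})_+$ with total weight at most $M(m/2+4)$. The term comparing the last child with itself is zero. Every other pair $I,I'$ meets the conditions of \eqref{eq:translates}, and its weight and position relative to $B_i$ are fixed.

Take expectations and sum over the $M\ell$ coarse tilings. Every interval of length $M\ell$ occurs once as a block, and every fine tiling occurs $M$ times. Hence $MT(\ell)\le MT(M\ell)+M(m/2+4)\Gamma_\ell$, which is \eqref{eq:scale}.

\emph{Summing over scales.} In a tiling by intervals of length $N$, two adjacent tiles $I,I'$ cover $[1,N]$. All earlier values are $0$ and all later values are $1$, so the distance is at most $(p_I-p_{I'})_+$. By \eqref{eq:short}, $T(N)\le2w\delta N$.

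Since $2M^{j+1}\le M^{j+2}$, each positive term below, apart from the last two, is absorbed by a later negative term:
\[
\sum_{j=0}^{J-1}\big(A(2M^{j+1})-A(M^j)\big)\le2A(2N)\le6wN .
\]
Applying \eqref{eq:scale} at $\ell=1,M,\dots,M^{J-1}$ therefore gives
\[
T(1)\le\delta N\big[(m/2+4)(J+24w)+2w\big].
\]
Our parameters satisfy
\[
mJ\le\lambda+\sqrt\lambda+m,\qquad J\le2\sqrt{w\lambda}+1,\qquad mw\le\sqrt{w\lambda}+w .
\]
So the bracket is at most $\lambda/2+O(w+\sqrt{w\lambda})$. Finally, $N/(N-n)\le1+2^{1-\sqrt\lambda}$, and $\lambda2^{-\sqrt\lambda}$ is bounded. By \eqref{eq:copies},
\[
\E\dist_\mu(f_1,\dots,f_n)\le\tfrac12\delta\lambda+C\delta\big(w+\sqrt{w\lambda}\,\big).\qedhere
\]
\end{proof}

\end{document}
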